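# SHAPE-RESPECTING ESTIMATION OF A DISTRIBUTION FUNCTION AT ALMOST ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

We ask whether an estimator of a distribution function can be required to lie in a given class and still do as well as the sample distribution function $F_n$. If the class consists of continuous distribution functions and satisfies a tangent cone condition, this is possible at all but a vanishing logarithmic proportion of sample sizes. The proportion vanishes uniformly over the class, and one estimator serves for all subconvex losses with polynomially growing Lipschitz constant. The condition holds for every convex class and for the unimodal, increasing failure rate and log-concave classes. In particular, a unimodal estimator is asymptotically minimax among all unimodal distributions when the risk is averaged over sample sizes between $N/\Lambda_N$ and $N$, for any prescribed $\Lambda_N\to\infty$.

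When all these losses are considered together, $\Lambda_N$ cannot in general be constant, and some condition on the class is needed. For the von Mises loss with a fixed weight no condition is needed: the cumulative risk of the minimum distance estimator exceeds that of $F_n$ by at most an absolute constant.

*AMS subject classifications.* 62G05, 62G20, 62C20.

*Key words and phrases.* Unimodal distribution function, shape constraint, asymptotically minimax, tangent cone.

**1. Introduction.** The sample distribution function $F_n$ is asymptotically minimax (a.m.) among all continuous distribution functions (d.f.'s), by the theorem of Dvoretzky, Kiefer and Wolfowitz (1956). It remains so when the unknown d.f. is concave (Kiefer and Wolfowitz (1976)), has increasing failure rate (Millar (1979)) or is unimodal (Lo (1986)). Since $F_n$ has none of these shapes, Kiefer and Wolfowitz asked for estimators that have the shape and perform as well as $F_n$. For concave d.f.'s and Kolmogorov loss they obtained one from the lemma of Marshall (1970).

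Later work has treated other shapes one at a time. Lo (1986) matched $F_n$ in Kolmogorov distance on subfamilies of unimodal d.f.'s whose densities obey a two-sided power law at the mode. Under smoothness or curvature assumptions, estimators asymptotically equivalent to $F_n$ were found for increasing failure rate by Wang (1986), for convex densities by Balabdaoui and Wellner (2007), and for log-concave densities by Dümbgen and Rufibach (2009). Inequalities of Marshall's type are known for convex densities (Dümbgen, Rufibach and Wellner (2007)) and for certain log-concave densities (Kim, Guntuboyina and Samworth (2018)), but they lose a factor of at least 2. Birgé (1997) dispensed with smoothness and with knowledge of the mode in estimating a unimodal density in $L^1$.

The present paper treats these shapes together, over the whole class and for a wide family of losses. We show that a shape-respecting estimator can match $F_n$ whenever the class, seen from the true d.f. at scale $n^{-1/2}$, is close to a cone. Under a mild condition this is so for almost all $n$ in the logarithmic sense (Theorem 2.1). The condition holds for all the classes just mentioned (Theorem 2.2). This answers the question of Kiefer and Wolfowitz for risks averaged over an arbitrarily slowly widening range of sample sizes (Theorem 2.3). Theorem 2.4 shows that Theorem 2.1 fails without the averaging, and also without a condition on the class. Theorem 2.5 covers arbitrary classes under von Mises loss. We do not settle the unaveraged problem for a single given loss; see Remark 3.

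Several ideas are borrowed. Approximating cones go back to Chernoff (1954). The fact that two vertices of a cone yield a line of vertices is the cone splitting principle of geometric analysis; see Cheeger and Naber (2013). Invariant measures for magnification come from Furstenberg (2008). Our estimator is of Hodges' type (Le Cam (1953)), and logarithmic averaging over $n$ is familiar from Rissanen (1986). The proof of Theorem 2.5 uses a supremum of the kind studied by Chatterjee (2014) for convex least squares. The results are stated in Section 2 and proved in Section 3.

**2. Main results.** Let $\mathscr F$ be a nonempty class of continuous d.f.'s on the line, and let $X_1,\dots,X_n$ be a sample from $F\in\mathscr F$. An estimator $\phi_n$ is *proper* if it takes its values in $\mathscr F$. We write $\|\cdot\|$ for the supremum norm and $W$ for the Brownian bridge.

For $p\ge0$, let $\mathscr L_p$ be the set of functions $l\ge0$, defined on bounded Borel functions, that are subconvex (symmetric, with convex sublevel sets), vanish at $0$, and satisfy

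$$|l(z)-l(z')|\le(1+\|z\|+\|z'\|)^p\,\|z-z'\|. \tag{2.1}$$

Up to constant factors, these sets contain the powers $\|z\|^q$, $q\ge1$, of the Kolmogorov distance and the von Mises losses $\int z^2d\mu$. The limiting risk of $F_n$ is $El(W\circ F)$. We measure the excess over it by

$$\rho_p(\phi_n,F)=\sup_{l\in\mathscr L_p}\big\{E_F\,l\big(\sqrt n(\phi_n-F)\big)-El(W\circ F)\big\}\ge0. \tag{2.2}$$

The supremum is taken separately for each $F$, so losses such as $\int z^2dF$ are covered. Given numbers $1<\Lambda_N\le N$, define the average of a sequence $(a_n)$ by

$$\operatorname{Av}_N a_n=\frac1{\log\Lambda_N}\sum_{N/\Lambda_N<n\le N}\frac{a_n}{n}. \tag{2.3}$$

We next describe the local shape of $\mathscr F$. Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at $0$ and $1$. The *profile* of $\mathscr F$ at $F\in\mathscr F$ with magnification $r>0$ is

$$d_{F,r}(u)=\inf_{G\in\mathscr F}\|r(G-F)-u\circ F\|,\qquad u\in C_0. \tag{2.4}$$

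A *limit profile* is a pointwise limit of $d_{H_i,r_i}$, where $H_i\in\mathscr F$ and $r_i\to\infty$. Put $d^\lambda(u)=\lambda d(u/\lambda)$, so that $d_{F,r}^\lambda=d_{F,\lambda r}$. The following condition says, roughly, that repeated magnification leads to a single tangent cone.

**(T)** *There is a constant $C\ge1$ such that, for every limit profile $d$ and every $u\in C_0$,*

$$\limsup_{\lambda\to\infty}d^\lambda(u)\le C\liminf_{\lambda\to\infty}d^\lambda(u).$$

**THEOREM 2.1.** *Suppose that $\mathscr F$ satisfies* (T), *and let $\Lambda_N\to\infty$. Then there is a sequence of proper estimators $\phi_n$ such that, for every $p$,*

$$\lim_{N\to\infty}\ \sup_{F\in\mathscr F}\ \operatorname{Av}_N\rho_p(\phi_n,F)=0. \tag{2.5}$$

Let $\mathscr E_m$ be the set of continuous d.f.'s that are convex on $(-\infty,m]$ and concave on $[m,\infty)$. Then $\mathscr E=\bigcup_m\mathscr E_m$ is the class of all d.f.'s with a unimodal density.

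**THEOREM 2.2.** *Condition* (T) *holds for*

(a) *every convex class of continuous d.f.'s;*

(b) *the class $\mathscr E$;*

(c) *the continuous d.f.'s with increasing failure rate, that is, with $-\log(1-F)$ convex (with or without the restriction $F(0)=0$);*

(d) *the d.f.'s with a log-concave density.*

Part (a) covers concave d.f.'s on $[0,\infty)$, decreasing failure rates, $k$-monotone densities, and mixtures of continuous d.f.'s over an unrestricted mixing distribution.

**THEOREM 2.3.** *Let $\Lambda_N\to\infty$, and let $\phi_n$ be given by Theorem 2.1. Then*

$$\lim_{N\to\infty}\frac{\sup_{F\in\mathscr F}\operatorname{Av}_N E_F\,l(\sqrt n(\phi_n-F))}{\inf_{(\psi_n)}\sup_{F\in\mathscr F}\operatorname{Av}_N E_F\,l(\sqrt n(\psi_n-F))}=1, \tag{2.6}$$

*where the infimum is over all sequences of randomized estimators, proper or not, in each of the following cases:*

(i) *$\mathscr F=\mathscr E$, and $l$ is any member of some $\mathscr L_p$ with $\sup_{F\in\mathscr E}El(W\circ F)>0$;*

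(ii) *$\mathscr F$ is the concave class or one of the classes* (b), (c), (d), *and the loss is $\|z\|^q$ with $q\ge1$ or $\int z^2dF$.*

**THEOREM 2.4.** (a) *Let $\mathscr F$ be $\mathscr E$ or the concave class, and let $\Lambda_N=\Lambda>1$ be constant. Then every sequence of proper estimators satisfies $\liminf_N\sup_F\operatorname{Av}_N\rho_1(\phi_n,F)>0$.*

(b) *There is a class $\mathscr F$ for which $\liminf_N\sup_F\operatorname{Av}_N\rho_0(\phi_n,F)>0$ for every sequence of proper estimators and every $\Lambda_N\to\infty$.*

For quadratic loss the class can be arbitrary, and the minimum distance method of Wolfowitz (1957) supplies the estimator. Let $\mu$ be a probability measure on the line and let $|\cdot|$ be the norm of $L^2(\mu)$.

**THEOREM 2.5.** *There is an absolute constant $K$ with the following property. Let $\mathscr F$ be any nonempty class of d.f.'s, continuous or not, and let $\hat F_n$ be proper estimators with $|\hat F_n-F_n|^2\le\inf_{G\in\mathscr F}|G-F_n|^2+n^{-2}$. Then, for all $F\in\mathscr F$ and all $N'<N$,*

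$$\sum_{N'<n\le N}E_F|\hat F_n-F|^2\le\sum_{N'<n\le N}E_F|F_n-F|^2+K. \tag{2.7}$$

**REMARK 1.** Since $\rho_p\ge0$, gains at some sample sizes do not offset losses at others in (2.5). Taking $\Lambda_N=N$, we find that for each $F$ the excess risk tends to zero outside a set of $n$ of logarithmic density zero. This set depends on $F$. In (2.7), by contrast, gains may offset losses.

**REMARK 2.** The estimator of Theorem 2.1 depends on $\mathscr F$ and $(\Lambda_N)$ but not on the loss. The proof establishes its existence and does not give a practical algorithm.

**REMARK 3.** Theorem 2.4(a) concerns all losses at once. We do not decide whether, for the expected Kolmogorov or von Mises distance alone, a unimodal estimator can be a.m. over $\mathscr E$ without averaging.

An example shows where exceptional sample sizes come from. Let $\mathscr F=\mathscr E$ and let $H$ be uniform on $[0,1]$. Any limit of $d_{H,r}$ as $r\to\infty$ vanishes exactly on the set $T$ of functions in $C_0$ that are first convex and then concave. This set is a cone, although it is not convex. Now take a Lipschitz $u\in T$ and let $F=H+N^{-1/2}u$. At sample size $n=\lambda^2N$ the limiting zero set is $T-\lambda u$, which in general is not a cone. The difficulty for this $F$ arises when $n$ is of order $N$, so that its departure from uniformity is neither negligible nor evident.

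**3. Proofs.** We use three standard facts. Here $U_n$ is the uniform empirical process, so that $\sqrt n(F_n-F)$ may be represented as $U_n\circ F$.

1. Both $P(\|U_n\|>t)$ and $P(\|W\|>t)$ are at most $2e^{-2t^2}$ (Massart (1990)).
2. $U_n$ and $W$ can be coupled so that $E\|U_n-W\|^2\le c\,n^{-1}\log^2(n+1)$ (Komlós, Major and Tusnády (1975)).
3. If $Z$ is a centered Gaussian element of a separable Banach space and $A$ is closed, convex and symmetric, then $P(Z+z\in A)\le P(Z\in A)$ for all $z$ (Anderson (1955)).

Every class of continuous d.f.'s is separable in the supremum norm. All choices below are made by taking the first suitable member of a countable dense subset, which ensures measurability.

Let $\mathscr D$ be the set of nonnegative 1-Lipschitz functions on $C_0$ that vanish at $0$. Under pointwise convergence $\mathscr D$ is compact and metrizable, and it contains all profiles. For $C\ge1$ put

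$$\mathscr K=\{d\in\mathscr D:\ d^\lambda\le Cd\ \text{ for all }\lambda>0\}.$$

This set is closed. If $d\in\mathscr K$, its zero set $T=\{u:d(u)=0\}$ satisfies $\lambda T=T$ for all $\lambda>0$.

**LEMMA 1.** *Let $L$ be a closed subspace of $C_0$ and let $\varepsilon>0$. There is a bounded linear map $\Pi:C_0\to C_0$ such that $\Pi u=u$ for $u\in L$,*

$$P\{\operatorname{dist}(\Pi W,L)>\varepsilon\}\le\varepsilon,$$

*and $P(\Pi W\in A)\ge P(W\in A)$ for every closed convex symmetric set $A$.*

**PROOF.** We may assume $L\ne C_0$. Choose countably many continuous linear functionals $\alpha_j$ whose common kernel is $L$. Since $W$ has full support in $C_0$, the Gram–Schmidt process lets us take the $\alpha_j(W)$ independent and standard normal. Put

$$e_j=E[\alpha_j(W)W],\qquad \Pi_kz=z-\sum_{j\le k}\alpha_j(z)e_j.$$

Then $\Pi_k$ fixes $L$. The difference $W-\Pi_kW=E[W\mid\alpha_1(W),\dots,\alpha_k(W)]$ is independent of $\Pi_kW$, so Anderson's inequality gives the last assertion. By martingale convergence, $\Pi_kW$ converges almost surely. Its limit is annihilated by every $\alpha_j$ and hence lies in $L$. Take $\Pi=\Pi_k$ with $k$ large. □

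Call a proper estimator $\phi$ *$\gamma$-concentrated at $F$* if

$$P_F\{\operatorname{dist}(\sqrt n(\phi-F),A)\le\gamma\}\ge P(W\circ F\in A)-\gamma \tag{3.1}$$

for every closed convex symmetric set $A$ of continuous functions vanishing at $\pm\infty$. The next lemma is the main step. It does not use (T).

**LEMMA 2.** *For every $\gamma\in(0,1)$ there are an open set $U\supset\mathscr K$ and an integer $n_0$ with the following property. For each $n\ge n_0$, some proper estimator is $\gamma$-concentrated at every $F\in\mathscr F$ with $d_{F,\sqrt n}\in U$.*

**PROOF.** Suppose not. Then there are $n=n_i\to\infty$ such that no proper estimator is $\gamma$-concentrated throughout

$$\mathscr F_i=\{F\in\mathscr F:\ \operatorname{dist}(d_{F,\sqrt n},\mathscr K)<1/i\}.$$

We construct one for large $i$. Choose $\eta\in(0,\gamma/2]$ so small that $\sigma=(1-\eta)^{-1/2}\le\sqrt2$ satisfies

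$$P\{(\sigma-1)\|W\|>\gamma/8\}\le\gamma/8. \tag{3.2}$$

Let $F'$ be the sample d.f. of the first $\lceil\eta n\rceil$ observations and $F''$ that of the rest.

*Step 1: a pilot estimator.* Take a compact set $V\subset C_0$ with $P(\eta^{-1/2}W\in V)>1-\eta$. By the coupling, there are $\varepsilon_i\to0$ such that, for large $i$ and all $F$, the inequality

$$\inf_{v\in V}\|\sqrt n(F'-F)-v\circ F\|<\varepsilon_i \tag{3.3}$$

has $P_F$-probability at least $1-\eta$. Let $\hat G$ be the first member of a countable dense subset of $\mathscr F_i$ that satisfies (3.3) in place of $F$. If there is none, take the first member.

The left side of (3.3) is continuous in $F$. So if $F\in\mathscr F_i$ satisfies (3.3), then so does $\hat G$. In that case $\sqrt n(F-\hat G)$ is within $2\varepsilon_i$ of $v'\circ\hat G-v\circ F$ for some $v,v'\in V$, and in particular $\|F-\hat G\|=O(n^{-1/2})$. Since $V$ is equicontinuous, there are constants $\varepsilon_i'\to0$ such that $F\in\mathscr N_i(\hat G)$, where

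$$\mathscr N_i(G)=\Big\{F\in\mathscr F_i:\ \inf_{u\in V-V}\|\sqrt n(F-G)-u\circ G\|\le\varepsilon_i'\Big\}.$$

It now suffices to prove the following claim: for all large $i$ and every $G\in\mathscr F_i$, some proper estimator based on $F''$ is $\gamma/2$-concentrated throughout $\mathscr N_i(G)$. Indeed, $F''$ is independent of $\hat G$ and $\eta\le\gamma/2$, so the estimator attached to $\hat G$ is then $\gamma$-concentrated throughout $\mathscr F_i$.

*Step 2: the local estimator.* Suppose that the claim fails for $G_i\in\mathscr F_i$ along a subsequence. Passing to a further subsequence, we have $d_{G_i,\sqrt n}\to d\in\mathscr K$. Put

$$T=\{u:d(u)=0\},\qquad L=\{u:\ T+tu=T\text{ for all real }t\}.$$

Since $T$ is closed and contains $0$, the set $L$ is a closed subspace contained in $T$. Let $\Pi$ be given by Lemma 1 with $\varepsilon=\gamma/8$.

Let $y_i\in C_0$ be the polygonal function with value $\sqrt n(F''-G_i)(G_i^{-1}(j/n))$ at $j/n$, for $0<j<n$. Put $z_i=\Pi y_i$ and choose $\phi_i\in\mathscr F$ with

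$$\|\sqrt n(\phi_i-G_i)-z_i\circ G_i\|<d_{G_i,\sqrt n}(z_i)+1/i. \tag{3.4}$$

By assumption, $\phi_i$ fails to be $\gamma/2$-concentrated at some $H_i\in\mathscr N_i(G_i)$. As $V-V$ is compact, we may assume that, for some $u\in C_0$,

$$\|\sqrt n(H_i-G_i)-u\circ G_i\|\to0. \tag{3.5}$$

*Step 3: $u$ belongs to $L$.* By (3.5) and the uniform continuity of $w$, we have $d_{H_i,\sqrt n}(w)\to d(u+w)$ for every $w\in C_0$. Since $H_i\in\mathscr F_i$, the function $d(u+\cdot)$ belongs to $\mathscr K$. Its zero set is $T-u$. Hence, for every $\lambda>0$,

$$T-u=\lambda(T-u)=T-\lambda u.$$

Thus translation by $(\lambda-1)u$ preserves $T$. The translations that preserve $T$ form a group, so $u\in L$.

*Step 4: the error.* Under $H_i$, (3.5) and the coupling give $y_i=u+\sigma W+o_p(1)$ in $C_0$. Since $\Pi u=u$, it follows that $z_i=u+\sigma\Pi W+o_p(1)$. Convergence in $\mathscr D$ is uniform on compact sets, and $u\in L\subset T$. Therefore

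$$d_{G_i,\sqrt n}(z_i)=d(u+\sigma\Pi W)+o_p(1)\le\sigma\operatorname{dist}(\Pi W,L)+o_p(1).$$

Combining this with (3.4) and (3.5), we obtain

$$\|\sqrt n(\phi_i-H_i)-(\Pi W)\circ H_i\|\le\sigma\operatorname{dist}(\Pi W,L)+(\sigma-1)\|\Pi W\|+o_p(1).$$

By Lemma 1, (3.2) also holds for $\Pi W$. So for large $i$ the right side is below $\gamma/2$ with probability greater than $1-\gamma/2$. Lemma 1 also gives $P\{(\Pi W)\circ H_i\in A\}\ge P(W\circ H_i\in A)$ for all $A$ as in (3.1). Hence $\phi_i$ is $\gamma/2$-concentrated at $H_i$ for large $i$, a contradiction. □

**LEMMA 3.** *For every $p$ and $\varepsilon>0$ there are an open set $U\supset\mathscr K$, constants $M$ and $n_0$, and proper estimators $\phi_n$ such that $\rho_p(\phi_n,F)\le M$ for all $n$ and $F\in\mathscr F$, and $\rho_p(\phi_n,F)\le\varepsilon$ whenever $n\ge n_0$ and $d_{F,\sqrt n}\in U$.*

**PROOF.** Let $R\ge1$ and $\gamma=e^{-R^2}$. Let $\phi$ be the estimator of Lemma 2, or any proper estimator if $n<n_0$. Let $\psi$ be proper with $\|\psi-F_n\|<\inf_{G\in\mathscr F}\|G-F_n\|+n^{-1/2}$. Put $\phi_n=\phi$ if $\sqrt n\|\phi-F_n\|\le3R$, and $\phi_n=\psi$ otherwise.

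Write $Z=\sqrt n(\phi-F)$ and $Z'=\sqrt n(\phi_n-F)$. Then $\|Z'\|\le3R+2\|U_n\|+1$. Since $l(z)\le(1+\|z\|)^{p+1}$ for $l\in\mathscr L_p$,

$$\{E\,l(Z')^2\}^{1/2}\le c_pR^{p+1}. \tag{3.6}$$

This proves the first assertion.

Now let $\phi$ be $\gamma$-concentrated at $F$, and let $\Omega=\{\|Z\|\le R+\gamma,\ \|U_n\|\le R\}$. Then $P(\Omega^c)\le5\gamma$, and $Z'=Z$ on $\Omega$. Put $b=(2R+2)^{p+1}$, so that $l(Z)\le b$ on $\Omega$. Applying (3.1) to the set $\{z:l(z)\le t,\ \|z\|\le R\}$ and using (2.1), we get

$$P\{l(Z)>t+b\gamma\}\le P\{l(W\circ F)>t\}+3\gamma.$$

Integration over $0\le t\le b$ gives $E[l(Z');\Omega]\le El(W\circ F)+4b\gamma$. On $\Omega^c$ we use (3.6) and the Cauchy–Schwarz inequality. Altogether $\rho_p(\phi_n,F)\le c_p'R^{p+1}e^{-R^2/2}$, which is at most $\varepsilon$ for large $R$. □

**LEMMA 4.** *Assume* (T), *and define $\mathscr K$ with its constant $C$. For every open $U\supset\mathscr K$ and every $\varepsilon>0$ there is an $M$ such that*

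$$\sum_{a<n\le b}n^{-1}\mathbf 1\{d_{F,\sqrt n}\notin U\}\le\varepsilon\log(b/a)+M$$

*for all $F\in\mathscr F$ and $1\le a\le b$.*

**PROOF.** Otherwise the inequality fails with $M=i$ for some $H_i,a_i,b_i$. Replacing $a_i$ by $\max(a_i,i)$ removes at most $1+\log i$ from the sum. So we may assume that $a_i\to\infty$, that $b_i/a_i\to\infty$, and that the sum is at least $\varepsilon\log(b_i/a_i)$.

Let $\nu_i$ be the probability measure on $\mathscr D$ giving mass proportional to $1/n$ to $d_{H_i,\sqrt n}$, for $a_i<n\le b_i$. Let $\nu$ be a weak limit point. Then $\nu(U^c)\ge\varepsilon$, because $U^c$ is closed, and every point of the support of $\nu$ is a limit profile.

As $\lambda\to1$, $d^\lambda\to d$ uniformly on $\mathscr D$. Hence, for continuous $f$,

$$\int f\,d\nu_i=\frac1{\log(b_i/a_i)}\int_{a_i}^{b_i}f(d_{H_i,\sqrt t})\,\frac{dt}t+o(1).$$

Replacing $t$ by $4t$ in the profile changes the right side by $o(1)$. So $\nu$ is invariant under magnification by 2, which is a continuous map of $\mathscr D$. By Poincaré's recurrence theorem, $\nu$-almost every $d$ is the limit of $d^{\lambda_j}$ for some $\lambda_j\to\infty$. For such $d$ and any $\lambda>0$, condition (T) gives

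$$d^\lambda(u)=\lim_jd^{\lambda\lambda_j}(u)\le C\lim_jd^{\lambda_j}(u)=Cd(u).$$

Thus $\nu(\mathscr K)=1$, contradicting $\nu(U^c)\ge\varepsilon$. □

**PROOF OF THEOREM 2.1.** By Lemmas 3 and 4, for each integer $j\ge1$ there are proper estimators $\phi_n^{(j)}$ and a constant $M_j$ such that

$$\sum_{a<n\le b}n^{-1}\rho_j(\phi^{(j)}_n,F)\le\frac2j\log\frac ba+M_j$$

for all $F\in\mathscr F$ and $1\le a\le b$. Choose $N_1<N_2<\cdots$ so that $M_1+\dots+M_j\le j^{-1}\log\Lambda_N$ for all $N>N_j$. Put $\phi_n=\phi_n^{(j)}$ for $N_j<n\le N_{j+1}$, and choose any proper estimator for $n\le N_1$.

Fix $p$ and $j_0\ge p$, and note that $\rho_p\le\rho_j$ for $j\ge j_0$. The terms with $n\le N_{j_0}$ contribute $o(1)$ to the average in (2.5), uniformly in $F$. If $N_j<N\le N_{j+1}$, the other terms contribute at most $2/j_0+1/j$. Let $N\to\infty$ and then $j_0\to\infty$. □

For Theorem 2.2(b) we need to move the mode of a d.f. The following lemma plays the part of Lemmas 1 and 2 of Lo (1986), with no assumption on the density near the mode.

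**LEMMA 5.** *Let $H\in\mathscr E_m$ and $G\in\mathscr E_{m'}$. Let $I$ be the closed interval with endpoints $m$ and $m''=2m'-m$, and let $w$ be the oscillation of $G-H$ on $I$. Then there is a $G^*\in\mathscr E_m$ with $\|G^*-G\|\le3w$.*

**PROOF.** By reflection we may assume $m<m'$. The slope $(G(t)-G(m))/(t-m)$ attains its maximum over $t>m$ at some $t\ge m'$. Obtain $G^*$ by replacing $G$ on $[m,t]$ by its chord. Then $G^*\in\mathscr E_m$, and $g=G^*-G\ge0$.

Since $H$ is concave on $I$, the chord of $G$ over any subinterval of $I$ exceeds $G$ by at most $w$. If $t\le m''$, this gives $g\le w$. If $t>m''$, it gives

$$g(x)\le w+g(m'')\frac{x-m}{m''-m},\qquad x\in I.$$

On $[m',t]$ the function $g$ is convex and nonnegative and vanishes at $t$, so it is nonincreasing there. Hence $g(m'')\le g(m')\le w+g(m'')/2$. It follows that $g(m'')\le2w$ and that $g\le3w$ everywhere. □

**PROOF OF THEOREM 2.2.** Let $d=\lim d_{H_i,r_i}$, let $u\in C_0$, and let $\omega$ be the modulus of continuity of $u$.

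(a) The function $d$ is convex and $d(0)=0$. Hence $d^\lambda(u)$ is nonincreasing in $\lambda$, and (T) holds with $C=1$.

(b) Let $b>\liminf_\lambda d^\lambda(u)$, and choose $\lambda_j\to\infty$ with $d^{\lambda_j}(u)<b$. For each $j$ and all large $i$ there are $m_{ij}$ and $G_{ij}\in\mathscr E_{m_{ij}}$ with

$$\|\lambda_jr_i(G_{ij}-H_i)-u\circ H_i\|<b.$$

In particular $r_i\|G_{ij}-H_i\|\le e_j$, where $e_j=(b+\|u\|)/\lambda_j$. Passing to subsequences, we may assume that $H_i(m_{ij})\to t_j$ for every $j$, and that $t_j\to t_\infty$.

Fix $j<k$ and $\lambda\ge\lambda_j$. Apply Lemma 5 with $G=G_{ij}$ and $H=G_{ik}$. Under $G_{ik}$, the half of $I$ farther from $m_{ik}$ has no more mass than the nearer half. So the $H_i$-mass of $I$ is at most $2|t_j-t_k|+o(1)$, and

$$\lambda_jr_i\,w\le2b+\omega(2|t_j-t_k|)+2\lambda_je_k+o(1).$$

With $\theta=\lambda_j/\lambda$, the d.f. $K=(1-\theta)G_{ik}+\theta G^*$ belongs to $\mathscr E_{m_{ik}}$, and

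$$\lambda r_i(K-H_i)=\lambda_jr_i(G^*-H_i)+(\lambda-\lambda_j)r_i(G_{ik}-H_i).$$

Letting $i\to\infty$, we obtain

$$d^\lambda(u)\le7b+3\omega(2|t_j-t_k|)+7\lambda e_k.$$

Let $k\to\infty$, then $\lambda\to\infty$, and finally $j\to\infty$. This proves (T) with $C=7$.

For (c) and (d) it suffices to prove that $d^\lambda\le Cd$ for all $\lambda\ge1$, since every magnification of a limit profile is a limit profile. Fix $\theta=1/\lambda\le1$, a number $b>d(u)$, and $\delta\in(0,1/8)$. Dropping the index $i$, take $G\in\mathscr F$ with $\|r(G-H)-u\circ H\|<b$, and put

$$\beta=b+\omega(4\delta),\qquad\kappa=3\beta/(\delta r).$$

Then $\|G-H\|=O(1/r)$, and $|G-H|\le\beta/r$ wherever $H\le4\delta$ or $H\ge1-4\delta$. In each case we construct, for large $i$, a $K\in\mathscr F$ with

$$\|K-H-\theta(G-H)\|\le c\,\theta\beta/r, \tag{3.7}$$

where $c$ is an absolute constant. This gives $d^\lambda(u)\le b+c\beta$. Letting $\delta\to0$ and $b\downarrow d(u)$ then completes the proof.

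(c) Let $\Gamma_H=-\log(1-H)$, define $\Gamma_G$ similarly, and put $D=\Gamma_G-\Gamma_H$. Where $1-H\ge\delta/e$, we have $D=(G-H)/(1-H)+O(r^{-2})$. So $|D|\le\kappa$ on $J=\{\delta/e\le1-H\le\delta\}$ for large $i$. Since $\Gamma_H$ increases by 1 across $J$, there is an $x_0\in J$ at which both derivatives exist and $\Gamma_G'(x_0)\le(1+2\kappa)\Gamma_H'(x_0)$.

Let $\tilde D=D$ on $(-\infty,x_0]$. For $x>x_0$ let $\tilde D(x)=D(x_0)+2\kappa y$, where $y=\Gamma_H(x)-\Gamma_H(x_0)$. Then $\Gamma_H+\tilde D$ is convex, and hence so is $\Gamma_H+\theta\tilde D$. Therefore

$$K=1-(1-H)e^{-\theta\tilde D}$$

belongs to $\mathscr F$. On $(-\infty,x_0]$ we have $K-H=\theta(G-H)+O(r^{-2})$. For $x>x_0$ and large $i$,

$$|K-H|\le\delta e^{-y}\,\theta\kappa(1+2y)e^\kappa\le4\theta\beta/r.$$

This proves (3.7).

(d) Profiles are unchanged by increasing affine maps of the line, so we may assume that each $H_i$ has mean 0 and variance 1. Such log-concave densities are uniformly bounded. Hence a subsequence of $H_i$ converges weakly to a d.f. with a density, and $G_i$ has the same limit. If log-concave densities converge weakly to a density, the limit is log-concave and the convergence holds almost everywhere (Cule and Samworth (2010), Proposition 2).

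Let $h$ and $g$ be the densities of $H$ and $G$, and put $D=\log(g/h)$. Take a compact interval $J$, interior to the limiting support, that contains the $\delta$ and $1-\delta$ quantiles of $H$ for large $i$. By concavity, $\log h$ and $\log g$ converge uniformly on $J$ to the same limit, and their derivatives converge boundedly almost everywhere. Thus $\sup_J|D|\to0$ and $\int_J|D'|\to0$. Integration by parts gives $\int_JD(g-h)=o(1/r)$, and hence $\int_JhD^2=o(1/r)$. Consequently, uniformly over intervals $[x,y]\subset J$,

$$\int_x^yhD=\int_x^y(g-h)+o(1/r),\qquad\int_x^yh(e^{\theta D}-1)=\theta\int_x^y(g-h)+o(1/r). \tag{3.8}$$

Define $q_4<q_3<q_2<q_1$ by $1-H(q_j)=j\delta$, and let

$$\ell(x)=\kappa-2\kappa\frac{(x-q_3)_+}{q_2-q_3}.$$

By (3.8), the $h$-weighted means of $D$ over $[q_4,q_3]$ and $[q_2,q_1]$ are less than $\kappa$ in absolute value. So $D<\ell$ at some point of the first interval and $D>\ell$ at some point of the second. Let $x_1$ be the first point after the former at which $D=\ell$. Then $D'(x_1-)\ge\ell'(x_1-)$.

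Replace $D$ by the concave function $\ell$ on $[x_1,\infty)$, make the corresponding replacement in the left tail, and call the result $\tilde D$. Then $\log h+\tilde D$ is concave, and hence so is $\log h+\theta\tilde D$. As $1-H$ is log-concave,

$$\int_{q_3}^\infty(1-H)\le(q_2-q_3)\,3\delta\sum_{k\ge0}(2/3)^k=9\delta(q_2-q_3).$$

Since $\ell\le\kappa$, it follows that

$$\int_{x_1}^\infty h\,|e^{\theta\ell}-1|\le\theta e^\kappa\int_{q_4}^\infty h|\ell|\le22\,\theta e^\kappa\kappa\delta=66\,\theta e^\kappa\beta/r.$$

The same bound holds in the left tail. Together with (3.8), this shows that $\tilde K(x)=\int_{-\infty}^xhe^{\theta\tilde D}$ satisfies (3.7). In particular $|\tilde K(\infty)-1|\le c\theta\beta/r$. So the d.f. $K=\tilde K/\tilde K(\infty)$, which has a log-concave density, satisfies (3.7) with a larger absolute constant. □

**PROOF OF THEOREM 2.3.** By Theorems 2.1 and 2.2, the numerator of (2.6) is at most $\sup_FEl(W\circ F)+o(1)$. It remains to bound the denominator from below by the same quantity.

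Call $H\in\mathscr F$ *interior* if the mean-zero subspace of $L^2(H)$ has an orthonormal basis of bounded functions $h_j$ such that, for each $k$, the d.f.'s

$$H_\theta=H+\sum_{j\le k}\theta_ja_j,\qquad a_j(x)=\int_{-\infty}^xh_j\,dH,$$

belong to $\mathscr F$ for all small $\theta\in\mathbb R^k$.

Fix such an $H$, and give $\theta$ the uniform prior $\pi$ on a small ball. We apply the Bernstein–von Mises theorem (van der Vaart (1998), Theorem 10.1); the sample means of the $h_j$ provide the tests it requires. Under each $\theta_0$ in the open ball, the posterior law of $\sqrt n\,\theta$ approaches in total variation a translate of the law of $\xi_{\theta_0}\sim N(0,I_{\theta_0}^{-1})$, where $I_\theta$ is the Fisher information. Since $H_\theta$ is affine in $\theta$, Anderson's inequality, truncation of $l$ and Fatou's lemma show that the Bayes risks $B_n$ satisfy

$$\liminf_nB_n\ge\int El\Big(\sum_{j\le k}\xi_{\theta,j}\,a_j\Big)\,d\pi(\theta).$$

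The prior does not depend on $n$, so the denominator of (2.6) is at least $\operatorname{Av}_NB_n$. Shrink the ball, so that $I_\theta$ tends to the identity, and then let $k\to\infty$. The sum becomes the orthogonal expansion of $W\circ H$, and we obtain the lower bound $El(W\circ H)$. The argument also applies to $\int z^2dF$, since $dH_\theta/dH\to1$ uniformly as $\theta\to0$.

In case (ii), $El(W\circ F)$ does not depend on $F$. The half-normal d.f. is interior for each of the four classes: take the $h_j$ smooth with compact support in $(0,\infty)$. In case (i), the convolution of $F\in\mathscr E$ with a normal law is unimodal (Ibragimov (1956)) and has an analytic density $f$. It is interior, as one sees by taking the $h_j$ smooth with compact support avoiding the zeros of $f'$. These convolutions approach $F$ uniformly, and $El(W\circ F)$ is continuous in $F$. □

**PROOF OF THEOREM 2.4.** (a) Let $H_0$ have a density $f$ that takes strictly decreasing constant values on consecutive intervals $I_{-1},I_0,\dots,I_k$. The intervals start at 0 and each has probability $1/(k+2)$. For $1\le j\le k$, let $h_j$ equal $\sqrt{k+2}$ on the left half of $I_j$, its negative on the right half, and 0 elsewhere. Let $H_j$ have density $f(1+3\sqrt{\Lambda/N}\,h_j)$. For large $N$ all these d.f.'s are concave on $[0,\infty)$.

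Put $T_j=\sqrt n\int h_j\,d\phi_n$. A unimodal d.f. close enough to $H_0$ has a larger average density on $I_{-1}$ than on $I_0$. Its density is therefore nonincreasing on $I_1\cup\dots\cup I_k$. So all $T_j\ge0$ when $\|\phi_n-H_0\|$ is small.

For some $c=c(k)>0$, the losses $c\|z\|^2$, $c(\int h_j\,dz)^2$ and $c(\sum_j\int h_j\,dz)^2$ belong to $\mathscr L_1$. Let $N/\Lambda<n\le N$, and suppose that $\rho_1(\phi_n,H_j)\le c/2$ for all $0\le j\le k$. Under $H_0$, all $T_j$ are then nonnegative with probability $1-o(1)$, and $E(\sum_jT_j)^2\le k+1$. Hence, for some $j$,

$$P_{H_0}(T_j>1)\le\sqrt{k+1}/k+o(1).$$

The likelihood ratio of $H_j$ to $H_0$ has second moment at most $e^{9\Lambda}$. If $k$ is chosen large in terms of $\Lambda$, the Cauchy–Schwarz inequality gives $P_{H_j}(T_j\le1)\ge1/2$ for large $N$. But $\sqrt n\int h_j\,dH_j\ge3$, so $T_j$ has mean squared error at least 2 under $H_j$. The corresponding value for $W\circ H_j$ is at most 1. Thus $\rho_1(\phi_n,H_j)\ge c$, a contradiction.

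Consequently $\sum_{j=0}^k\rho_1(\phi_n,H_j)\ge c/2$ for every $n$ in the range. Averaging over $n$ proves (a).

(b) Let $G_t$ have density $1+t$ on $[0,\frac12]$ and $1-t$ on $(\frac12,1]$. Let $\mathscr F$ consist of the $G_t$ with $t=\sum_{j\ge1}\epsilon_j4^{-j}$, $\epsilon_j\in\{0,1\}$. For large $n$, choose $j$ with $x=\sqrt n\,4^{-j}\in[10,40)$. Pair each $t$ having $\epsilon_j=0$ with $t'=t+4^{-j}$, and put $v=\sqrt{1-t^2}$.

The $j$th digit of a proper estimate $\hat t$ is a test between $t$ and $t'$. By the normal approximation to the binomial law, its two error probabilities add up to at least $2\Phi(-x/(2v))+o(1)$, uniformly in $t$. When the digit is wrong, $\sqrt n$ times the error of $\hat t$ is at least $2x/3$.

The loss

$$l(z)=\tfrac13\min\{1,\ 15x^{-1}(|2z(\tfrac12)|-0.6x)_+\}$$

belongs to $\mathscr L_0$. It equals $1/3$ when the digit is wrong, whereas $El(W\circ G_t)\le\frac23\Phi(-0.6x/v)$. Hence

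$$\rho_0(\phi_n,G_t)+\rho_0(\phi_n,G_{t'})\ge\tfrac23\{\Phi(-0.5x/v)-2\Phi(-0.6x/v)\}+o(1).$$

The expression in braces is bounded away from zero for $10\le x/v\le43$. If the digits are independent and equally likely to be 0 or 1, the mean of $\rho_0(\phi_n,G_t)$ is therefore bounded away from zero for all large $n$. This proves (b). □

**PROOF OF THEOREM 2.5.** All implied constants in this proof are absolute. Put $\tau=\int F(1-F)\,d\mu$, so that $E|F_n-F|^2=\tau/n$, and let

$$\Psi(z)=\sup_{G\in\mathscr F}\{2\langle z,G-F\rangle-|G-F|^2\}.$$

Then $0\le\Psi(z)\le|z|^2$. Only those $G$ with $|G-F|\le2|z|$ matter in the supremum, so

$$\Psi(z)-\Psi(z')\le4|z|\,|z-z'|. \tag{3.9}$$

Let $Z=F_n-F$ and $u=\hat F_n-F$. The definition of $\hat F_n$ says that $2\langle Z,u\rangle-|u|^2\ge\Psi(Z)-n^{-2}$. Hence, for $a>1$,

$$\Psi(aZ)\ge2a\langle Z,u\rangle-|u|^2\ge a\Psi(Z)+(a-1)|u|^2-an^{-2}. \tag{3.10}$$

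Define $q(t)=tE\Psi(t^{-1/2}W\circ F)$, so that $0\le q\le\tau$. By (3.9),

$$|q(t-h)-q(t)|=O(h/t)\qquad\text{for }0\le h\le t/2. \tag{3.11}$$

For $2^j<n\le2^{j+1}$ with $j\ge2$, take $h=\lfloor2^{3j/4}/2\rfloor$ and $a=\sqrt{n/(n-h)}$. Then $a-1$ is of exact order $n^{-1/4}$. By (3.9) and the coupling,

$$E\Psi(Z)=\frac{q(n)}n+O\Big(\frac{\log n}{n^{3/2}}\Big),\qquad E\Psi(aZ)=\frac{a^2q(n-h)}n+O\Big(\frac{\log n}{n^{3/2}}\Big).$$

Substitution in (3.10) gives

$$E|u|^2\le\frac{a\,q(n-h)}n+\frac a{n(a-1)}\{q(n-h)-q(n)\}+O(n^{-5/4}\log n).$$

Now $a/(n(a-1))=2/h+O(1/n)$. Using (3.11) and $q\le\tau$, we obtain

$$E|u|^2\le\frac\tau n+\frac2h\{q(n-h)-q(n)\}+O(n^{-5/4}\log n). \tag{3.12}$$

For integers $2^j\le x<y\le2^{j+1}$, the lag $h$ is constant on $x<n\le y$, and (3.11) gives

$$\frac1h\sum_{x<n\le y}\{q(n-h)-q(n)\}=\frac1h\sum_{i=0}^{h-1}\{q(x-i)-q(y-i)\}=q(x)-q(y)+O(2^{-j/4}).$$

Summing over dyadic blocks, the middle terms of (3.12) telescope and contribute at most $2\tau+O(1)$. The remainders are summable, and each term with $n\le4$ is at most 1. This proves (2.7). □
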